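\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,geometry}
\newcommand{\ve}{\varepsilon}
\newcommand{\gm}{\gamma}
\newcommand{\vth}{\vartheta}
\newcommand{\cf}{{\cal F}}
\newcommand{\I}{{\bf I}}
\newcommand{\ind}{{\bf 1}}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\epf}{\hfill$\blacksquare$\medskip}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{example}[lemma]{Example}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{Asymptotic Linearity of Stochastic Approximation\\ with Infinitely Many Truncations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sharia and Zhong proved that stochastic approximation with random moving bounds is asymptotically linear provided that the truncations eventually stop. We replace this hypothesis by a necessary and sufficient condition. For a stable procedure whose truncation sets contain a ball around the root on the scale of the fluctuations, asymptotic linearity holds exactly when the sets asymptotically contain the linear statistic, uniformly over blocks of time. The order of the radius of the ball cannot be reduced. For truncations around an auxiliary estimator, the exact condition on the radii is $\sqrt t\,r_t\to\infty$. In regular statistical models, every data-driven sequence of convex sets that eventually covers the true parameter preserves asymptotic linearity at almost every parameter value.
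\end{abstract}

\section{Introduction}

Stochastic approximation (SA) originates with Robbins and Monro (1951), who located the root $z^0$ of a function $R$, observed with errors $\ve_t$, by the recursion
$$
Z_t=Z_{t-1}+\gm_t[R(Z_{t-1})+\ve_t]
$$
(see Kushner and Yin (2003) for an account of the subject). Recursive estimation in statistics leads to the more general scheme of Sharia (2014),
$$
Z_t=\Phi_{U_t}\Big(Z_{t-1}+\gm_t(Z_{t-1})\big[R_t(Z_{t-1})+\ve_t(Z_{t-1})\big]\Big).
$$
Here the regression functions and the matrix step-sizes are random, and $\Phi_{U_t}$ is the projection onto a random convex set. The sets may expand, to restrain the growth of $R_t$, or shrink around an auxiliary estimator, to force consistency. The second use goes back to Khas'minskii and Nevelson (1972) and Fabian (1978). It raises the question of which sets leave the first-order behaviour of the procedure unchanged.

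Sharia and Zhong (2017, Theorem 2.4) proved that $Z_t$ is asymptotically linear, that is, equivalent to a weighted sum of the errors $\ve_s(z^0)$. Their first hypothesis, (E1), is that with probability one only finitely many truncations occur. Because of the law of the iterated logarithm, this requires sets much larger than the typical error of the procedure. It can fail even when $z^0\in U_t$ for all large $t$.

Other central limit theorems also avoid active moving bounds. In Lelong (2013), the expanding truncations of Chen and Zhu occur finitely often. Zhang (2016) and Leluc and Portier (2020) weaken the conditions on the noise and on the matrix gains for recursions without truncation. Zhang allows an additive remainder, but it must already be known to be negligible. Projections that remain active are treated by Buche and Kushner (2001), Duchi and Ruan (2021) and Davis et al.\ (2024), for a fixed constraint set. To our knowledge, no necessary and sufficient condition has been given for random moving sets.

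In this paper we give such a condition (Theorem \ref{main}). It involves the distance from the linear statistic to $U_t$. No regularity of $U_t$ in $t$ is required, and $U_t$ may depend on the current observation and may miss $z^0$ infinitely often. Proposition \ref{prim} verifies the hypotheses on the remainder terms from differentiability at the root, with no preliminary rate of convergence. For the classical procedure, we show that the criterion is also necessary for the usual normal limit, find the exact rate at which spherical truncations may shrink, and show that our interior ball condition is sharp. We then treat ergodic matrix step-sizes. Finally, we show that in regular statistical models (E1) can simply be deleted: admissibility of the truncations is enough outside a Lebesgue null set of parameters, and this null set cannot be removed (Theorem \ref{ae}). Two lemmas and one computation are deferred to the Appendix.

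\section{Main results}

\subsection{Notation and preliminaries}

We work on a filtered probability space $(\Omega,\cf,(\cf_t)_{t\ge0},P)$. For $t\ge1$, the random fields $R_t(z)\in\R^m$ and $\gm_t(z)\in\R^{m\times m}$ are ${\cal B}(\R^m)\otimes\cf_{t-1}$-measurable, and $\ve_t(z)\in\R^m$ is ${\cal B}(\R^m)\otimes\cf_t$-measurable. A non-random point $z^0$ satisfies $R_t(z^0)=0$ for all $t$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $S(z,r)$ for a closed ball.

Each $U_t$ is a non-empty closed convex random set whose distance from any fixed point is $\cf_t$-measurable. The sequence is {\em admissible} if $z^0\in U_t$ eventually; this is assumed only where stated. Given predictable positive definite matrices $W_t$, let $\Phi_{U_t}(z)$ minimise $(z-w)^TW_t(z-w)$ over $w\in U_t$. The usual truncation has $W_t=\I$. Starting from an $\cf_0$-measurable $Z_0$, put
\begin{equation}\label{SA}
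Z_t=\Phi_{U_t}(Z_t^-),\qquad Z_t^-=Z_{t-1}+\gm_t(Z_{t-1})[R_t(Z_{t-1})+\ve_t(Z_{t-1})].
\end{equation}
Write $\Delta_t=Z_t-z^0$ and $\ve_t=\ve_t(z^0)$. Given $\cf_{t-1}$, both $\ve_t$ and $\ve_t(Z_{t-1})$ are assumed to have zero mean and finite second moment.

For predictable matrices $\gm_t$ and $J_t$, define the {\em linear statistic} by $Z_0^*=z^0$ and
$$
Z_t^*-z^0=(\I-\gm_tJ_t)(Z_{t-1}^*-z^0)+\gm_t\ve_t .
$$
The case considered by Sharia and Zhong is
\begin{equation}\label{SZ}
\gm_t=\gm_t(z^0),\qquad J_t=\gm_t^{-1}-\gm_{t-1}^{-1},\qquad Z_t^*=z^0+\gm_t\sum_{s=1}^t\ve_s .
\end{equation}
Given invertible random matrices $A_t$, we call $Z_t$ {\em asymptotically linear} if $A_t(Z_t-Z_t^*)\to0$ in probability.

We use the normalised quantities
\begin{gather*}
y_t=A_t\Delta_t,\qquad y_t^*=A_t(Z_t^*-z^0),\qquad K_t=A_t(U_t-z^0),\qquad p_t=A_t(Z_t^--Z_t),\\
B_t=A_t(\I-\gm_tJ_t)A_{t-1}^{-1},\qquad u_t=A_t\gm_t\ve_t,\\
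\alpha_t=A_t[\gm_t(Z_{t-1})R_t(Z_{t-1})+\gm_tJ_t\Delta_{t-1}],\qquad
v_t=A_t[\gm_t(Z_{t-1})\ve_t(Z_{t-1})-\gm_t\ve_t].
\end{gather*}
Thus $p_t$ is the correction made by the truncation, and
\begin{equation}\label{rec}
y_t=B_ty_{t-1}+u_t+\alpha_t+v_t-p_t,\qquad y_t^*=B_ty_{t-1}^*+u_t .
\end{equation}
The accumulated linearisation error is
$$
N_t=B_tN_{t-1}+\alpha_t+v_t,\qquad N_0=y_0 .
$$
The truncation sets enter our conditions through
$$
d_t=\operatorname{dist}(y_t^*,K_t),\qquad \rho_t=\sup\{r\ge0: S(0,r)\subset K_t\},
$$
where $\rho_t=0$ if $0\notin K_t$.

Let $Q_t$ be the positive multiple of $(A_t^{-1})^TW_tA_t^{-1}$ whose smallest eigenvalue is $1$. Let $\kappa_t$ be its largest eigenvalue, and put $\vth_t=(1+\kappa_t)/(2\sqrt{\kappa_t})\ge1$. The projection satisfies
\begin{equation}\label{VI}
p_t^TQ_t(w-y_t)\le0\qquad\mbox{for all }w\in K_t .
\end{equation}

\noindent{\bf\em Convention.} {\em Limits and inequalities hold almost surely unless another mode is named. We write $\xi_n=O_P(1)$ if $\lim_{L\to\infty}\limsup_nP(\|\xi_n\|>L)=0$, infinite values being allowed. Empty products equal $1$ or $\I$.}

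\subsection{Notes on stability}

Fix non-random $h_t\in(0,1]$ with $\tau_t=\sum_{s=1}^th_s\to\infty$, and put $\pi_{s,n}=\exp(\tau_s-\tau_n)$. For $T\ge1$, let $k(n,T)$ be the largest $k\ge0$ with $\tau_k\le\tau_n-T$, or $0$ if there is none. Define the blocks
$$
\Lambda_n(T)=\{k(n,T)+1,\dots,n\},\qquad \Lambda_n=\Lambda_n(1).
$$
The main example is $h_t=1/t$. Then $s/n\le\pi_{s,n}\le3s/n$ for $1\le s\le n$, and $\Lambda_n$ may be replaced by $\{n/2\le s\le n\}$ in all the conditions below.

We shall use the following conditions on the linear recursion.
\begin{description}
\item[(S1)] $A_t$ is predictable, $\kappa_t\to1$, and for a constant $\lambda>0$ and a finite random variable $C\ge1$,
$$
\prod_{s=k+1}^n\vth_s\|B_s\|\le C\pi_{k,n}^\lambda\qquad\mbox{for all }0\le k\le n .
$$
\item[(S2)] There is a finite predictable process $\zeta_t\ge1$ such that
$$
\|B_t-\I\|\le h_t\zeta_t,\qquad E\{\|u_t\|^2\mid\cf_{t-1}\}\le h_t\zeta_t,
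$$
$$
\lim_{L\to\infty}\limsup_{n\to\infty}\sum_{s\in\Lambda_n}h_s\zeta_s\ind\{\zeta_s>L\}=0 .
$$
\end{description}

The set $\{1,\dots,n\}$ splits into consecutive blocks $\Lambda_{n_j}$, where $n_0=n$, $n_{j+1}=k(n_j,1)$, and $\tau_{n_j}\le\tau_n-j$ as long as $n_j>0$. The first $\lceil T\rceil$ blocks cover $\Lambda_n(T)$, and each $n_j$ tends to infinity with $n$. Hence $O_P(1)$ and $o_P(1)$ bounds for maxima and non-negative sums over $\Lambda_n$ extend to $\Lambda_n(T)$.

Since $\sum_{\Lambda_n}h_s\le2$, (S2) gives $\sup_n\sum_{\Lambda_n}h_s\zeta_s<\infty$. The same splitting then shows that, for any $\mu>0$ and any sequence $\omega_s\to0$,
\begin{equation}\label{sums}
\sup_n\sum_{s=1}^n\pi_{s,n}^\mu h_s\zeta_s<\infty,\qquad \sum_{s=1}^n\pi_{s,n}^\mu h_s\zeta_s\omega_s\to0 .
\end{equation}
Under (S1) and (S2), Lemma \ref{max} in the Appendix, applied to $y_t^*$ with $k=0$, therefore yields
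\begin{equation}\label{ystar}
\max_{s\le n}\pi_{s,n}^\mu\|y_s^*\|=O_P(1),\qquad 0<\mu\le\lambda .
\end{equation}

We also use two consequences of the Lenglart--Rebolledo inequality (Liptser and Shiryayev (1989), Section 1.9). A sum of martingale differences over non-random ranges is $O_P(1)$, or $o_P(1)$, if the sum of the conditional variances is. A sum of non-negative adapted terms is $O_P(1)$ if the sum of the conditional means is.

\subsection{Asymptotic linearity}

The first part of the next theorem is an elementary identity, which contains the result of Sharia and Zhong (see Remark \ref{compare}). The second part is the main result.

\begin{theorem}\label{main}
Let $Z_t$ be defined by \eqref{SA}.

\smallskip\noindent
{\bf 1.} If $N_t\to0$ in probability, then $Z_t$ is asymptotically linear if and only if $\sum_{s=1}^tB_t\cdots B_{s+1}p_s\to0$ in probability.

\smallskip\noindent
{\bf 2.} Suppose that (S1) and (S2) hold, and that
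\begin{description}
\item[(T1)] $\max_{s\in\Lambda_n}\|N_s\|\to0$ in probability;
\item[(T2)] $\max_{s\in\Lambda_n}\rho_s^{-1}=O_P(1)$.
\end{description}
Then the following are equivalent, all limits being in probability:
\begin{description}
\item[(a)] $Z_t$ is asymptotically linear;
\item[(b)] $\max_{s\in\Lambda_n}\|A_s(Z_s-Z_s^*)\|\to0$;
\item[(c)] $y_n=O_P(1)$ and $\max_{s\in\Lambda_n}d_s\to0$;
\item[(d)] $y_n=O_P(1)$ and $\sum_{s\in\Lambda_n}\|p_s\|\to0$.
\end{description}
\end{theorem}

Steps 2 and 4 below adapt a device from the theory of reflected and sweeping processes: an interior ball bounds the variation of the reflection term, and this gives stability (Tanaka (1979); for moving sets see Castaing et al.\ (2016)). Necessity comes from the comparison of two energy identities in Step 3.

\medskip
\pf Put $x_t=y_t-N_t$ and $e_t=x_t-y_t^*$. By \eqref{rec},
\begin{equation}\label{xe}
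x_t+p_t=B_tx_{t-1}+u_t,\qquad e_t+p_t=B_te_{t-1},\qquad x_0=e_0=0 .
\end{equation}
Since $y_t-y_t^*=N_t+e_t$, part 1 follows by solving the second recursion.

In part 2, each of (a)--(d) implies $y_n=O_P(1)$, by \eqref{ystar}, so we assume this throughout. Clearly (b) implies (a). It also implies (c), because $d_s\le\|y_s-y_s^*\|$. We show that (a) implies (d), and that each of (c) and (d) implies (b).

Fix $T\ge1$ and let $k=k(n,T)$. Unmarked sums, maxima and minima are over $t\in\Lambda_n(T)$. Note that $\|B_t\|\le C$, and hence $\|B_t^TB_t-\I\|\le(C+1)h_t\zeta_t$.

\smallskip\noindent{\em Step 1: boundedness on a block.}
By (T1) and (T2), with probability tending to one, $N_t\in K_t$ for all $t\in\Lambda_n(T)$. On this event, Lemma \ref{proj} with $w=N_t$ gives
$$
\|x_t\|\le\|\vth_tB_tx_{t-1}+\vth_tu_t\|,\qquad t\in\Lambda_n(T).
$$
Also $x_k=O_P(1)$ and $\sup_t\vth_t<\infty$. Lemma \ref{max} and \eqref{sums} now give $\max\|x_t\|=O_P(1)$. Together with (T1) and \eqref{ystar}, this shows that
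$$
M_n:=1+\max_{k\le t\le n}\big(\|x_t\|+\|y_t\|+\|y_t^*\|\big)=O_P(1).
$$

\noindent{\em Step 2: the total correction is bounded.}
Let $\rho=1\wedge\min\rho_t$, so that $\rho^{-1}=O_P(1)$. The event
$$
\Omega_n=\Big\{\rho>0,\ \ \max\big(\|N_t\|+(\kappa_t-1)M_n\big)\le\rho/2\Big\}
$$
has probability tending to one. On $\Omega_n$, if $p_t\ne0$, take $w=\rho Q_tp_t/\|Q_tp_t\|$ in \eqref{VI}. This gives $p_t^TQ_ty_t\ge\rho\|Q_tp_t\|\ge\rho\|p_t\|$, and so
$$
p_t^Tx_t=p_t^TQ_ty_t-p_t^T(Q_t-\I)y_t-p_t^TN_t\ge\tfrac12\rho\|p_t\| .
$$
Therefore
\begin{equation}\label{diss}
\rho\|p_t\|\le\|x_t+p_t\|^2-\|x_t\|^2\qquad\mbox{on }\Omega_n,\quad t\in\Lambda_n(T).
\end{equation}
Summing and using \eqref{xe}, we obtain on $\Omega_n$
\begin{equation}\label{energy}
\begin{split}
\rho\sum\|p_t\|\le{}&\|x_k\|^2-\|x_n\|^2+\sum x_{t-1}^T(B_t^TB_t-\I)x_{t-1}\\
&+2\sum(B_tx_{t-1})^Tu_t+\sum\|u_t\|^2 .
\end{split}
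\end{equation}
The first sum on the right is at most $(C+1)M_n^2\sum h_t\zeta_t$. The conditional variances in the second add up to at most $C^2M_n^2\sum h_t\zeta_t$, and the conditional means in the third to at most $\sum h_t\zeta_t$. Thus
\begin{equation}\label{TV}
\sum\|p_t\|=O_P(1).
\end{equation}

\noindent{\em Step 3: (a) implies (d).}
If $x$ is replaced by $y^*$, the right-hand side of \eqref{energy} is exactly zero. Subtracting this identity gives, on $\Omega_n$,
\begin{equation}\label{energy2}
\begin{split}
\rho\sum\|p_t\|\le{}& e_k^T(x_k+y_k^*)-e_n^T(x_n+y_n^*)+2\sum(B_te_{t-1})^Tu_t\\
&+\sum e_{t-1}^T(B_t^TB_t-\I)(x_{t-1}+y_{t-1}^*).
\end{split}
\end{equation}
By (a) and (T1), $e_t\to0$ in probability, so the two boundary terms are $o_P(1)$. Let $H_n=\sum h_t\zeta_t\|e_{t-1}\|$. For every $L>0$,
$$
\frac{H_n}{M_n}\le L\sum h_t(\|e_{t-1}\|\wedge1)+\sum h_t\zeta_t\ind\{\zeta_t>L\}.
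$$
The first term has expectation at most $L(T+1)\sup_{t\ge k}E(\|e_t\|\wedge1)$, which tends to zero. Letting $n\to\infty$ and then $L\to\infty$, we obtain $H_n=o_P(1)$ from (S2).

The last sum in \eqref{energy2} is at most $(C+1)M_nH_n$. The conditional variances of the terms $(B_te_{t-1})^Tu_t$ add up to at most $C^2M_nH_n$. So the right-hand side of \eqref{energy2} is $o_P(1)$, and (d) follows.

\smallskip\noindent{\em Step 4: (c) or (d) implies (b).}
We claim that $G_n:=\sum[-p_t^Te_t]^+=o_P(1)$. Under (d), this follows from $G_n\le M_n\sum\|p_t\|$. Under (c), choose $w_t\in K_t$ with $\|w_t-y_t^*\|=d_t$, and write
$$
-e_t=(y_t^*-w_t)+N_t+(w_t-y_t).
$$
By \eqref{VI}, $p_t^T(w_t-y_t)\le(\kappa_t-1)\|p_t\|\,\|w_t-y_t\|$. Hence
$$
G_n\le\max\big[d_t+\|N_t\|+(\kappa_t-1)(d_t+M_n)\big]\sum\|p_t\|,
$$
and the claim follows from \eqref{TV}.

By \eqref{xe}, $\|e_t\|^2\le\|B_t\|^2\|e_{t-1}\|^2-2p_t^Te_t$. Iterating from time $k$ and using (S1), we get for large $n$
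$$
\max_{t\in\Lambda_n}\|e_t\|^2\le C^2\exp\{-2\lambda(T-1)\}\|e_k\|^2+2C^2G_n .
$$
The sequence $(e_j)$ is $O_P(1)$ and does not depend on $T$. Letting $n\to\infty$ and then $T\to\infty$ gives $\max_{\Lambda_n}\|e_t\|=o_P(1)$. With (T1), this is (b).\epf

The next result gives (T1) and makes the boundedness in (c) and (d) automatic. Only the condition on the distances $d_s$ then remains in (c).

\begin{proposition}\label{prim}
Suppose that (S1) and (S2) hold and that, for a finite predictable process $\omega_t\ge0$ with $\omega_t\to0$,
\begin{description}
\item[(P1)] $\|\alpha_t\|\le h_t\zeta_t\omega_t\|y_{t-1}\|$;
\item[(P2)] $E\{\|v_t\|^2\mid\cf_{t-1}\}\le h_t\zeta_t\omega_t$.
\end{description}
Suppose also that $U_t$ is admissible or, more generally, that
\begin{description}
\item[(P3)] $\max_{1\le s\le n}\pi_{s,n}^\mu\|y_s\|\ind\{z^0\notin U_s\}=O_P(1)$ for some $\mu\in(0,\lambda)$.
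\end{description}
Then $y_n=O_P(1)$ and (T1) holds.
\end{proposition}

\pf Put $\delta_t=\vth_th_t\zeta_t\omega_t$, $b_t=\vth_t\|B_t\|+\delta_t$ and $C_1=C\exp(\lambda)$. Expand the product of the $b_s$, and apply (S1) to each stretch between the chosen factors $\delta_s$. This gives
$$
\prod_{s=k+1}^nb_s\le C\pi_{k,n}^\lambda\prod_{s=k+1}^n(1+C_1\delta_s).
$$
Since $\sum_{\Lambda_n}\delta_s\to0$, for every $\eta>0$ the difference $\sum_{s=k+1}^n\delta_s-\eta(\tau_n-\tau_k)$ is bounded above uniformly in $k\le n$. Taking $\eta=(\lambda-\mu)/C_1$ pathwise, we obtain $\prod_{s=k+1}^nb_s\le C_2\pi_{k,n}^\mu$ with $C_2$ finite.

When $z^0\in U_t$, Lemma \ref{proj} with $w=0$ gives
$$
\|y_t\|\le\|\vth_t(B_ty_{t-1}+\alpha_t)+\vth_t(u_t+v_t)\| .
$$
The predictable term has norm at most $b_t\|y_{t-1}\|$. The other term is conditionally centred, with conditional second moment at most $2\vth_t^2h_t\zeta_t(1+\omega_t)$. Lemma \ref{max} with $k=0$, together with (P3) and \eqref{sums}, yields
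$$
Y_n:=\max_{0\le s\le n}\pi_{s,n}^\mu\|y_s\|=O_P(1).
$$

Now write $N_t=N_t'+N_t''$, where $N_t'=B_tN_{t-1}'+\alpha_t$ with $N_0'=y_0$, and $N_t''=B_tN_{t-1}''+v_t$ with $N_0''=0$. By (S1), (P1) and \eqref{sums},
$$
\max_{t\in\Lambda_n}\|N_t'\|\le C_1\Big(\pi_{0,n}^\lambda\|y_0\|+\exp(\mu)Y_n\sum_{s=1}^n\pi_{s,n}^{\lambda-\mu}h_s\zeta_s\omega_s\Big)=o_P(1).
$$
Finally, apply Lemma \ref{max} to $N_t''$ with $k=0$. By (P2) and \eqref{sums},
$$
\limsup_nP\Big(\max_{s\le n}\pi_{s,n}^\lambda\|N_s''\|>2CL\Big)\le\ell/L^2
$$
for all $L,\ell>0$. Hence $\max_{\Lambda_n}\|N_t''\|=o_P(1)$.\epf

\begin{corollary}\label{wide}
Under the conditions of Proposition \ref{prim}, $Z_t$ is asymptotically linear if
\begin{equation}\label{W}
\min_{s\in\Lambda_n}\rho_s\to\infty\quad\mbox{in probability.}
\end{equation}
If the sets $K_t$ are non-random and $y_t^*$ has a limit law with support $\R^m$, then \eqref{W} is also necessary.
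\end{corollary}

\pf Condition \eqref{W} implies (T2). By \eqref{ystar}, it also implies that $d_s=0$ throughout $\Lambda_n$ with probability tending to one. So (c) holds.

Conversely, suppose that $\rho_t<L$ along a subsequence. By separation, there are unit vectors $\nu_t$ with $\nu_t^Tw\le L$ on $K_t$, and we may assume that they converge. Then $P(\|y_t-y_t^*\|>1)\ge P(\nu_t^Ty_t^*>L+1)$, and the right-hand side has a positive lower limit.\epf

\begin{remark}\label{compare}{\rm
In the case \eqref{SZ}, $B_t\cdots B_{s+1}=A_t\gm_t\gm_s^{-1}A_s^{-1}$. Therefore
$$
N_t=(A_t\gm_tA_t)A_t^{-1}\Big[\gm_0^{-1}\Delta_0+\sum_{s=1}^t\gm_s^{-1}A_s^{-1}\alpha_s+\sum_{s=1}^t\gm_s^{-1}A_s^{-1}v_s\Big].
$$
Conditions (E2)--(E4) of Sharia and Zhong say that, in probability, $A_t^{-1}\to0$, $A_t\gm_tA_t$ converges, and $A_t^{-1}$ times each of these two sums tends to zero. So they give $N_t\to0$ in probability. Under (E1), the sum in part 1 of Theorem \ref{main} eventually equals $A_t\gm_t$ times a fixed random vector, and so tends to zero in probability. This recovers their theorem.

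To deal with truncations that do not stop, part 2 uses hypotheses that their theorem does not need: (S1), (S2), (T2) and the uniformity in (T1). When $W_t=\I$, the requirement $\kappa_t\to1$ means that all coordinates are normalised at a common rate. Different rates are covered by taking $W_t=A_t^TA_t$.}
\end{remark}

\section{Special models and examples}

Except in Remark \ref{other}, we take $W_t=\I$ and $h_t=1/t$, and all statements refer to the normalisation $A_t=\sqrt t\,\I$, $A_0=\I$. The distance condition in (c) becomes
\begin{equation}\label{crit}
\sqrt n\max_{n/2\le s\le n}\operatorname{dist}(Z_s^*,U_s)\to0\quad\mbox{in probability.}
\end{equation}

\subsection{Classical problem of stochastic approximation}

Consider
\begin{equation}\label{RM}
Z_t=\Phi_{U_t}\Big(Z_{t-1}+\frac1t[R(Z_{t-1})+\ve_t(Z_{t-1})]\Big),\qquad Z_t^*=z^0+\frac1t\sum_{s=1}^t\ve_s,
\end{equation}
under the following conditions.
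\begin{description}
\item[(C1)] $R(z^0+u)=-u+o(\|u\|)$ as $u\to0$.
\item[(C2)] $\sup_tE\{\|\ve_t\|^2\mid\cf_{t-1}\}<\infty$ and $E\{\|\ve_t(Z_{t-1})-\ve_t\|^2\mid\cf_{t-1}\}\to0$.
\end{description}

\begin{corollary}\label{class}
Suppose that $Z_t\to z^0$, that (C1) and (C2) hold, and that $U_t$ is admissible or satisfies (P3) with some $\mu\in(0,1/2)$.

\smallskip\noindent
{\bf 1.} Condition \eqref{W} implies asymptotic linearity. Under (T2), $Z_t$ is asymptotically linear if and only if \eqref{crit} holds.

\smallskip\noindent
{\bf 2.} Suppose also that $E\{\ve_t\ve_t^T\mid\cf_{t-1}\}\to\Sigma$, a non-random matrix, and that $t^{-1/2}\sum_{s\le t}\ve_s\to{\cal N}(0,\Sigma)$ in law. Under (T2), $\sqrt t(Z_t-z^0)\to{\cal N}(0,\Sigma)$ in law if and only if \eqref{crit} holds.
\end{corollary}

\pf Take $\gm_t=\I/t$ and $J_t=\I$. Then $\kappa_t=1$ and $B_t=\sqrt{(t-1)/t}\,\I$, so (S1) holds with $\lambda=1/2$. Condition (S2) holds with $\zeta_t=1+E\{\|\ve_t\|^2\mid\cf_{t-1}\}$. Since
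$$
\alpha_t=t^{-1/2}[R(Z_{t-1})+\Delta_{t-1}],\qquad v_t=t^{-1/2}[\ve_t(Z_{t-1})-\ve_t],
$$
(P1) and (P2) hold as well. Part 1 follows from Proposition \ref{prim}, Corollary \ref{wide} and Theorem \ref{main}.

In part 2, only necessity remains. With $x_t$ as in \eqref{xe}, put $\bar x_t=\sqrt t\,x_t$ and
$$
D_t=\|\bar x_{t-1}+\ve_t\|^2-\|\bar x_t\|^2=t\big(\|x_t+p_t\|^2-\|x_t\|^2\big),\qquad
\bar D_n=1\wedge\frac1n\sum_{t\in\Lambda_n}[D_t]^+ .
$$
By Lemma \ref{proj}, $D_t\ge0$ when $N_t\in K_t$.

Fix $L,M>0$ and $\delta\in(0,1/4)$, and let $k=\lfloor\delta n\rfloor$. If $\|x_k\|>L$, put $\sigma=k$. Otherwise, let $\sigma$ be the first $t\ge k$ such that $N_t\notin K_t$ or $E\{\|\ve_{t+1}\|^2\mid\cf_t\}>\tr\Sigma+\delta$. The non-negative process
$$
V_t=\Big(\|\bar x_t\|^2+\sum_{s=k+1}^tD_s\Big)\ind\{t<\sigma\}
$$
satisfies $V_k\le kL^2$ and
$$
V_t\le\Big(\|\bar x_{t-1}+\ve_t\|^2+\sum_{s=k+1}^{t-1}D_s\Big)\ind\{t-1<\sigma\}.
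$$
Hence $EV_n\le kL^2+n(\tr\Sigma+\delta)$. For large $n$, we have $V_n/n\ge\|x_n\|^2+\bar D_n$ on $\{\sigma>n\}$. By (T1) and (T2), $P(\sigma\le n)\le P(\|x_k\|>L)+o(1)$. Therefore
$$
\limsup_nE\big[(\|x_n\|^2\wedge M)+\bar D_n\big]\le\tr\Sigma+\delta(1+L^2)+(M+1)\limsup_jP(\|x_j\|>L).
$$
Letting $\delta\to0$ and then $L\to\infty$ reduces the right-hand side to $\tr\Sigma$.

If $y_n\to{\cal N}(0,\Sigma)$ in law, so does $x_n$, and $\lim_M\lim_nE(\|x_n\|^2\wedge M)=\tr\Sigma$. It follows that $E\bar D_n\to0$. By \eqref{diss} and (T2), statement (d) of Theorem \ref{main} holds, and hence so does \eqref{crit}.\epf

Besides (E1), Corollary 3.2 of Sharia and Zhong (2017) assumes an almost sure rate of convergence and a remainder $O(\|u\|^{1+\epsilon})$ in (C1). When the truncations stop or are absent, it was already known that differentiability suffices (Lelong (2013), Zhang (2016)).

\begin{corollary}\label{sphere}
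Let $U_t=S(\tilde Z_t,r_t)$ in \eqref{RM}, with non-random $r_t\to0$. Let $\tilde Z_t$ be adapted, with $\tilde Z_t\to z^0$ and
\begin{equation}\label{aux}
\max_{1\le s\le n}(s/n)^\mu\sqrt s\,\|\tilde Z_s-z^0\|=O_P(1)\quad\mbox{for some }\mu\in(0,1/2).
\end{equation}
Suppose that (C1) and (C2) hold. Then $Z_t$ is asymptotically linear if $\sqrt t\,r_t\to\infty$. If $\sqrt t(\tilde Z_t-Z_t^*)$ has a limit law with unbounded support, this condition is also necessary.
\end{corollary}

\pf Since $\|Z_t-\tilde Z_t\|\le r_t$, we have $Z_t\to z^0$. If $z^0\notin U_s$, then $r_s<\|\tilde Z_s-z^0\|$ and so $\|\Delta_s\|\le2\|\tilde Z_s-z^0\|$. Thus \eqref{aux} gives (P3). The bound $\rho_s\ge\sqrt s\,r_s-\sqrt s\|\tilde Z_s-z^0\|$ gives \eqref{W}. Necessity follows from $\|Z_t-Z_t^*\|\ge\|\tilde Z_t-Z_t^*\|-r_t$.\epf

By \eqref{ystar}, means of i.i.d.\ square integrable vectors with expectation $z^0$ satisfy \eqref{aux}. The construction in Remark 2.8 of Sharia and Zhong (2017) needs radii that dominate the almost sure errors, which are typically of order $\sqrt{t^{-1}\log\log t}$.

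\begin{example}\label{LIL}{\rm
Condition (E1) can fail even for admissible sets. Let $m=1$ and $R(z)=z^0-z$. Let the state-free errors $\ve_t$ and the variables $\eta_t$ be independent and standard normal. Put $\tilde Z_t=z^0+t^{-1}\sum_{s\le t}\eta_s$ and $r_t=\sqrt{3t^{-1}\log\log t}$ for $t\ge3$. The sets $S(\tilde Z_t,r_t)$ are admissible by the law of the iterated logarithm, and $Z_t$ is asymptotically linear by Corollary \ref{sphere}.

On the event that the truncations stop, $t(Z_t-Z_t^*)$ is eventually constant, and so
$$
\Big|\sum_{s\le t}(\ve_s-\eta_s)\Big|\le\sqrt{3t\log\log t}+O(1).
$$
But the ratio of the left-hand side to $\sqrt{4t\log\log t}$ has upper limit $1$. So with probability one there are infinitely many truncations.}
\end{example}

\begin{example}\label{sharp}{\rm
Condition (T2) cannot be replaced by $\rho_t\ge c_t$ for any positive sequence $c_t\to0$. Let $m=2$, $Z_0=z^0=0$ and $R(z)=-z$, with independent state-free ${\cal N}(0,\I)$ errors. Choose $\delta_t\in(0,1/2]$ with $\delta_t\to0$ and $\delta_t\ge c_t\vee t^{-1/2}$ for large $t$.

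Two lines through the origin make the angle $\arcsin\sqrt{\delta_t}\le\pi/4$ with $Z_t^*$. One of them makes at least this angle with $Z_t^-$. Let $U_t$ be the strip of half-width $c_t/\sqrt t$ around that line. Then $U_t$ is admissible, $\rho_t=c_t$, $N_t=0$ and $d_t\le\sqrt{\delta_t}\|y_t^*\|$. In particular, \eqref{crit} holds.

On the other hand, $\|Z_t\|^2\le(1-\delta_t)\|Z_t^-\|^2+c_t^2/t$ and $tZ_t^-=(t-1)Z_{t-1}+\ve_t$. So $a_t=E\|tZ_t\|^2$ satisfies $a_t\le(1-\delta_t)a_{t-1}+2+tc_t^2$. By induction,
$$
a_t\le\max_{s\le t}\,(2+sc_s^2)/\delta_s=o(t).
$$
Thus $\sqrt tZ_t\to0$ in probability, whereas $\sqrt tZ_t^*$ is standard normal. Statement (c) holds and (a) fails.}
\end{example}

\begin{remark}\label{other}{\rm
Condition (S1) is not confined to the rate $\sqrt t$. Let $\gm_t=t^{-a}\I$ with $0<a<1$, and $J_t=J$ with $J+J^T$ positive definite. With $A_t=t^{a/2}\I$, $W_t=\I$ and $h_t=t^{-a}$, we have $B_t=\I-h_tJ+o(h_t)$, and (S1) holds.

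For different rates, let $\gm_t=\operatorname{diag}(t^{-a_i})$ in \eqref{SZ}, with all $a_i>0$. With $A_t=\gm_t^{-1/2}$, $W_t=\gm_t^{-1}$ and $h_t=1/t$, we have $B_t=\operatorname{diag}((1-1/t)^{a_i/2})$ for $t\ge2$, and (S1) holds again.}
\end{remark}

\subsection{Linear and locally linear procedures}

In regression models, a single step need not contract the Euclidean norm. Contraction appears only on average, while a truncation may intervene at every step. The factors $\vth_t$ in (S1) allow for this.

\begin{corollary}\label{erg}
Let $J_t$ be a predictable, stationary and ergodic sequence of integrable matrices, with $EJ_1$ invertible. Let $\gm_t^{-1}=\gm_0^{-1}+\sum_{s\le t}J_s$ be invertible, so that $Z_t^*=z^0+\gm_t\sum_{s\le t}\ve_s$. Suppose that $U_t$ is admissible and that
\begin{description}
\item[(M1)] $\gm_t^{-1}\gm_t(Z_{t-1})\to\I$;
\item[(M2)] for a predictable stationary integrable $\chi_t\ge0$ and a finite predictable $\omega_t\to0$,
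\begin{gather*}
\|R_t(Z_{t-1})+J_t\Delta_{t-1}\|\le\chi_t\omega_t\|\Delta_{t-1}\|,\qquad E\{\|\ve_t\|^2\mid\cf_{t-1}\}\le\chi_t,\\
E\{\|\ve_t(Z_{t-1})-\ve_t\|^2\mid\cf_{t-1}\}\le\chi_t\omega_t .
\end{gather*}
\end{description}
Then \eqref{W} implies asymptotic linearity. Under (T2), $Z_t$ is asymptotically linear if and only if \eqref{crit} holds.
\end{corollary}

\pf In the Appendix we construct predictable $A_t$ with $\|t^{-1/2}A_t-\I\|\le1/2$ for which (S1), (S2), (P1) and (P2) hold. Replacing $\sqrt t\,\I$ by this $A_t$ affects neither asymptotic linearity nor (T2), \eqref{W} and the distance condition. Apply Proposition \ref{prim}, Corollary \ref{wide} and Theorem \ref{main}.\epf

\begin{example}{\rm
Let $X_t=\theta^T\varphi_t+\xi_t$ be a causal stationary autoregression, where $\varphi_t=(X_{t-1},\dots,X_{t-m})^T$ and the $\xi_t$ are i.i.d.\ with mean zero and finite positive variance. Truncated recursive least squares has $J_t=\varphi_t\varphi_t^T$, $R_t(z)=J_t(\theta-z)$, $\ve_t(z)=\varphi_t\xi_t$ and $\gm_t(z)=\gm_t$, with $\gm_0$ positive definite. So (M1) and (M2) hold with $\omega_t=0$, and no higher moments are needed.}
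\end{example}

\subsection{Application to parameter estimation}

Let $\cf_t$ be generated by observations $X_1,\dots,X_t$ with law $P^\theta$, where $\theta$ ranges over an open set $\Theta\subset\R^m$ and $P^\theta(F)$ is Borel in $\theta$ for every event $F$. Consider estimators
$$
\hat\theta_t=\Phi_{U_t}\big(\hat\theta_{t-1}+\gm_t(\hat\theta_{t-1})\psi_t(\hat\theta_{t-1})\big),
$$
where $\psi_t(\theta)$ is a $P^\theta$-martingale difference. Under $P^\theta$, this is \eqref{SA} with $z^0=\theta$, $R_t(z)=E_\theta\{\psi_t(z)\mid\cf_{t-1}\}$ and $\ve_t(z)=\psi_t(z)-R_t(z)$. We assume the following contiguity property.
\begin{description}
\item[(H)] For every $\theta\in\Theta$, bounded sequence $g_n\in\R^m$ and events $F_n\in\cf_n$, the convergence $P^{\theta+g_n/\sqrt n}(F_n)\to0$ implies $P^\theta(F_n)\to0$.
\end{description}
It holds, for instance, in i.i.d.\ models that are differentiable in quadratic mean (van der Vaart (1998), Theorem 7.2 and Example 6.5).

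Since $\theta$ is unknown, the same sets $U_t$ must be admissible for all its values. This alone forces them to be large enough. The argument is in the spirit of the results of Le Cam (1953) and Bahadur (1964) on points of superefficiency.

\begin{theorem}\label{ae}
Suppose that (H) holds. Suppose that the sets $U_t$ do not depend on $\theta$ and that, for every $\theta\in\Theta$, $\theta\in U_t$ eventually $P^\theta$-a.s. Then there is a Lebesgue null set $\Theta_0$, depending only on the model and the sets, such that \eqref{W} holds under $P^\theta$ for all $\theta\in\Theta\setminus\Theta_0$.

At each such $\theta$, every strongly consistent estimator of the form \eqref{RM} satisfying (C1) and (C2) is asymptotically linear. So is every estimator satisfying the hypotheses of Corollary \ref{erg}.
\end{theorem}

\pf Put
$$
f_k(\theta)=P^\theta(\theta\notin U_t\mbox{ for some }t\ge k).
$$
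The function $\operatorname{dist}(\theta,U_t)$ is continuous in $\theta$ and measurable in the observations, hence jointly measurable. So $f_k$ is Borel. By admissibility, $f_k\downarrow0$ pointwise. By the Lebesgue differentiation theorem, all $\theta$ outside a null set $\Theta_0$ are Lebesgue points of every $f_k$. Fix such a $\theta$, and let $L>0$.

For $i\in\{-1,1\}^m$, consider the unit cube $V_i=\{g: L\le i_jg_j\le L+1,\ j=1,\dots,m\}$. Let $k_n=\lceil n/2\rceil$. For every fixed $k$,
$$
\limsup_n\int_{V_i}f_{k_n}(\theta+g/\sqrt n)\,dg\le\lim_n\int_{V_i}f_k(\theta+g/\sqrt n)\,dg=f_k(\theta).
$$
So the left-hand side is zero, and we can choose non-random $g_{n,i}\in V_i$ with $f_{k_n}(\theta+g_{n,i}/\sqrt n)\to0$. The events
$$
F_{n,i}=\{\theta+g_{n,i}/\sqrt n\notin U_s\mbox{ for some }k_n\le s\le n\}
$$
belong to $\cf_n$, and (H) gives $P^\theta(F_{n,i})\to0$.

For any unit vector $\nu$, choosing $i$ to match the signs of $\nu$ gives $\nu^Tg_{n,i}\ge L$. Hence the convex hull of the $2^m$ points $g_{n,i}$ contains $S(0,L)$. Outside $\bigcup_iF_{n,i}$, convexity therefore gives $S(\theta,L/\sqrt n)\subset U_s$, and so $\rho_s\ge L/\sqrt2$, for all $k_n\le s\le n$. Since $L$ is arbitrary, \eqref{W} holds. The remaining assertions follow from Corollaries \ref{class} and \ref{erg}.\epf

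\begin{example}{\rm
The null set cannot be removed, as Hodges' construction shows. Let $X_t$ be i.i.d.\ ${\cal N}(\theta,1)$, $\psi_t(z)=X_t-z$ and $\gm_t=1/t$. Take $U_t=\{0\}$ if $|t^{-1}\sum_{s\le t}X_s|\le t^{-1/4}$, and $U_t=\R$ otherwise. These sets are admissible for every $\theta$. At $\theta=0$, however, $\hat\theta_t=0$ eventually, so the estimator is not asymptotically linear.

Nor can Theorem \ref{ae} be obtained by verifying (E1). Example \ref{LIL}, with observations $(\theta+\ve_t,\theta+\eta_t)$, satisfies its hypotheses and violates (E1) at every $\theta$.}
\end{example}

\section{Appendix}

The first lemma is a form of the Kantorovich inequality. Its use is that $\vth_t-1$ is of second order in $\kappa_t-1$.

\begin{lemma}\label{proj}
If $w\in K_t$, then $\|y_t-w\|\le\vth_t\|y_t+p_t-w\|$.
\end{lemma}

\pf Drop the index and put $q=y-w$. The matrix $(Q-\I)(\kappa\I-Q)$ is positive semi-definite, so
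$$
2\sqrt\kappa\,\|q\|\,\|Qq\|\le\|Qq\|^2+\kappa\|q\|^2\le(1+\kappa)q^TQq .
$$
By \eqref{VI}, $q^TQq\le(q+p)^TQq\le\|q+p\|\,\|Qq\|$. If $q\ne0$, divide by $\|Qq\|$.\epf

The next lemma is a maximal inequality of Lenglart type. Its test function, the squared distance to a ball, is also used for projected SA by Li et al.\ (2026).

\begin{lemma}\label{max}
Let $x_t,\xi_t$ be adapted vectors, $a_t$ predictable vectors, and $b_t,c_t\ge0$ finite predictable scalars, with
$$
\|a_t\|\le b_t\|x_{t-1}\|,\qquad E\{\xi_t\mid\cf_{t-1}\}=0,\qquad E\{\|\xi_t\|^2\mid\cf_{t-1}\}\le c_t .
$$
Suppose that $\prod_{s=j+1}^tb_s\le C\pi_{j,t}^\mu$ for all $0\le j\le t$, where $\mu>0$ and $C\ge1$ is a finite random variable. Fix $k\le n$. Call $s\in[k,n]$ exceptional if $s=k$ or $\|x_s\|>\|a_s+\xi_s\|$, and let $X$ be the maximum of $\pi_{s,n}^\mu\|x_s\|$ over exceptional $s$. Then, for all $L,\ell>0$,
$$
P\Big(\max_{k\le s\le n}\pi_{s,n}^\mu\|x_s\|>2CL\Big)\le P(X>L)+P\Big(\sum_{s=k+1}^n\pi_{s,n}^{2\mu}c_s>\ell\Big)+\frac{\ell}{L^2}.
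$$
\end{lemma}

\pf The process
$$
g_t=\max_{0\le j\le t}\pi_{j,t}^{-\mu}\prod_{s=j+1}^tb_s
$$
is predictable, lies in $[1,C]$, and satisfies $g_t\ge g_{t-1}b_t\exp(\mu h_t)$. So the predictable weights $w_t=\pi_{t,n}^\mu/g_t$ satisfy $w_tb_t\le w_{t-1}$.

Let $f(x)=([\|x\|-L]^+)^2$. If $x'$ is the point of $S(0,L)$ nearest to $x$, then
$$
f(x+v)\le\|x+v-x'\|^2=f(x)+2(x-x')^Tv+\|v\|^2 .
$$
Consequently,
$$
E\{f(w_ta_t+w_t\xi_t)\mid\cf_{t-1}\}\le f(w_{t-1}x_{t-1})+w_t^2c_t .
$$

Let $\sigma$ be the first $t\in[k,n]$ such that either $t$ is exceptional and $w_t\|x_t\|>L$, or $t<n$ and $\sum_{s=k+1}^{t+1}w_s^2c_s>\ell$. Put $\sigma=\infty$ if there is no such $t$. This is a stopping time, and $P(\sigma\le n)$ is at most the sum of the two probabilities on the right of the assertion.

The process $F_t=f(w_tx_t)\ind\{t<\sigma\}$ vanishes at exceptional times. Hence $F_k=0$, and $F_t\le f(w_ta_t+w_t\xi_t)\ind\{t-1<\sigma\}$ for $t>k$. It follows that
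$$
F_t+\ell-\sum_{s=k+1}^tw_s^2c_s\ind\{s-1<\sigma\},\qquad k\le t\le n,
$$
is a supermartingale that starts at $\ell$ and dominates $F_t\ge0$. Thus $P(\max_tF_t\ge L^2)\le\ell/L^2$. Finally, if $\sigma>n$ and $\max_tF_t<L^2$, then $\pi_{t,n}^\mu\|x_t\|=g_tw_t\|x_t\|\le2CL$ for all $t\in[k,n]$.\epf

\noindent{\bf The normalisation in Corollary \ref{erg}.}
The construction is a version of the perturbed Lyapunov function method (see Kushner and Yin (2003)).

Let $\cal U$ be the class of non-negative sequences $\zeta_t$ with
$$
\lim_{L\to\infty}\limsup_n\frac1n\sum_{s\le n}\zeta_s\ind\{\zeta_s>L\}=0 .
$$
By the ergodic theorem, a non-negative stationary integrable sequence belongs to $\cal U$ almost surely. The class is closed under addition and contains every non-negative sequence bounded by a multiple of a member. Its members satisfy $\zeta_t=o(t)$, $\sum_{s\le n}\zeta_s=O(n)$, and the last requirement of (S2).

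Put $H_t=(EJ_1)^{-1}J_t$ for $t\ge1$, and $H_t=0$ otherwise. By the mean ergodic theorem, we can choose $l$ so that $\bar H_t=l^{-1}\sum_{j=0}^{l-1}H_{t-j}$ satisfies $E\|\bar H_t-\I\|\le1/8$ for $t\ge l$. Define
$$
\Xi_t=\sum_{j=0}^{l-1}\Big(1-\frac{j+1}l\Big)H_{t-j},\qquad q_t=1+\sum_{j=0}^l\|H_{t-j}\| .
$$
Then $\Xi_t-\Xi_{t-1}=H_t-\bar H_t$, the norms of $\Xi_t$ and $\Xi_{t-1}$ are at most $q_t$, and $(q_t)\in\cal U$. Let
$$
A_t=\sqrt t\,(\I+\Xi_t/t)\quad\mbox{if }\|\Xi_t\|\le t/2,
$$
and $A_t=\sqrt t\,\I$ otherwise, with $A_0=\I$. Since $q_t=o(t)$, the first case holds eventually.

As $t\gm_t\to(EJ_1)^{-1}$, we have $\gm_tJ_t=H_t/t+o(q_t/t)$. Multiplying out,
$$
B_t=\I+\frac1t\Big(\frac12\I+\Xi_t-H_t-\Xi_{t-1}\Big)+o\Big(\frac{q_t}t\Big)
=\Big(1-\frac1{2t}\Big)\I+\frac{\I-\bar H_t}t+o\Big(\frac{q_t}t\Big).
$$
Moreover, $\kappa_t=1+O(q_t/t)\to1$, and so $\vth_t=1+O(q_t^2/t^2)=1+o(q_t/t)$. Hence
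$$
\vth_t\|B_t\|\le\exp\{(f_t-1/2)/t\},\qquad\mbox{where }0\le f_t\le\|\bar H_t-\I\|+o(q_t).
$$
By the ergodic theorem, $F_n=\sum_{t\le n}f_t\le n/4$ eventually. For all large $k$ and all $n>k$, summation by parts gives
$$
\sum_{t=k+1}^n\frac{f_t}t\le\frac{F_n}n+\sum_{t=k+1}^{n-1}\frac{F_t}{t(t+1)}\le\frac{1+\tau_n-\tau_k}4 .
$$
This proves (S1) with $\lambda=1/4$, the finitely many initial factors being absorbed in $C$.

The predictable process
$$
\zeta_t=1+t\|B_t-\I\|+tE\{\|u_t\|^2\mid\cf_{t-1}\}+\chi_t+\|J_t\|
$$
is $O(q_t+\chi_t)$. So it belongs to $\cal U$, and (S2) holds. Finally, (M1) gives $A_t\gm_t(Z_{t-1})=O(t^{-1/2})$ and $A_t[\gm_t(Z_{t-1})-\gm_t]=o(t^{-1/2})$. By (M2),
$$
\|\alpha_t\|\le o(t^{-1})(\chi_t+\|J_t\|)\|y_{t-1}\|,\qquad E\{\|v_t\|^2\mid\cf_{t-1}\}\le o(t^{-1})\chi_t,
$$
with predictable factors $o(t^{-1})$. These are (P1) and (P2).

\end{document}
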